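# When Is There Nothing to Relabel? Unbiased Mixup Labels and the Skeleton of the Data Support

Claude

*Autonomous unpublished manuscript*

## Abstract

GenLabel replaces the label of a mixup sample by the class posterior at the mixed point. We ask for which data distributions this replacement has no effect on the expected loss. For the usual linear labels, an affine posterior is sufficient, but it is rarely necessary. Suppose the features have a density bounded above and below on a convex polytope in $\mathbb R^d$, and the mixing weight is $\mathrm{Beta}(\alpha,\alpha)$. We prove that continuous class probabilities can be prescribed arbitrarily on the faces of dimension $\max\{0,d-1-\lfloor\alpha\rfloor\}$, and that exactly one posterior with these boundary values makes mixup labels unbiased. The solution set therefore changes abruptly at integer values of $\alpha$. Among all convex supports, the solutions with limits at the extreme points are all affine if and only if the support is a simplex and $\alpha\ge d-1$. For Gaussian mixture features, in contrast, both linear and logistic labels are biased unless the class is independent of the features.

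## 1 Introduction

Mixup (Zhang et al., 2018) trains on convex combinations of two examples and combines their labels with the same weights. Sohn et al. (2022) studied how such labels go wrong on low-dimensional data and considered two replacements. *Logistic labeling* passes the mixing weight through a sigmoid. *GenLabel* fits a Gaussian mixture or a kernel density estimator to each class and labels the mixed point with the resulting posterior.

A wrong label on an individual mixed sample need not cause harm. Many pairs of examples produce the same mixed point, and the cross-entropy sees only the average of their labels. This suggests a question about GenLabel itself:

> For which distributions do the labeling errors cancel exactly, so that GenLabel with a perfect generative model has the same loss as mixup?

The obvious guess is that the posterior must be affine, since only then is the linear label correct on every segment. We show that the answer depends on the faces of the support and on the integer part of $\alpha$.

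### 1.1 Main contributions

We first identify two settings in which relabeling changes the loss whenever the features are informative. Linear and logistic labels are biased on every Gaussian mixture (Theorem 1). Logistic labels are biased on every bounded convex support when $\alpha\le1$, and this range of $\alpha$ is sharp (Theorem 2).

Our main result concerns linear labels on a convex body (Theorem 3). An unbiased posterior is determined by its boundary values on the skeleton of dimension $\max\{0,d-1-\lfloor\alpha\rfloor\}$. These values can be chosen freely on every polytope and every strictly convex body. They can also be chosen freely on every convex body when $\alpha<1$ or $\alpha\ge d-1$. This tells us exactly when the affine guess is right (Corollary 1).

The proofs use a Markov chain that runs mixup backwards, from a mixed point to one of its parents. All results concern population losses, and all proofs are in the Appendix.

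### 1.2 Preliminaries

**Notations.** There are $k\ge2$ classes, and $\Delta_k$ is the set of probability vectors on them. A feature $x\in\mathbb R^d$ has density $p$ and a one-hot label $y$. The posterior is $\eta(x)=\mathbb E[y\mid x]$. We write $|A|$ for the volume of a set $A$. We consider two types of features.

- **(G)** The density $p$ is a finite mixture of nondegenerate Gaussians, and $\Omega=\mathbb R^d$. This includes Gaussian kernel density estimates.
- **(B)** The set $\Omega$ is the interior of a convex body $K$. The density vanishes outside $\Omega$ and is bounded above and below by positive constants on $\Omega$.

**Mixup.** Draw two independent examples and $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$. Put $t=\min(\lambda,1-\lambda)$. Call the example with weight $t$ the *far parent* $u$, and the other the *near parent* $v$. A *labeling* is a Borel function $\rho:(0,\frac12]\to[0,\frac12]$, and the mixed sample is
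$$z=tu+(1-t)v,\qquad y^{\rm mix}=\rho(t)y_u+(1-\rho(t))y_v .$$
Linear labeling is $\rho(t)=t$. The logistic labeling of Sohn et al. is $\rho(t)=1/(1+e^{(1-2t)/\sigma^2})$ with $\sigma>0$.

Given $z,t,u$, the letter $v$ always denotes $(z-tu)/(1-t)$. For $z\in\Omega$, define a measure on $(0,\frac12]\times\mathbb R^d$ by
$$\nu_z(dt,du)=\omega(t)\,p(u)p(v)\,dt\,du,\qquad \omega(t)=t^{\alpha-1}(1-t)^{\alpha-1-d}.$$
Let $q(z)$ be its total mass, and put
$$Tf(z)=\frac1{q(z)}\int\big[\rho(t)f(u)+(1-\rho(t))f(v)\big]\,d\nu_z. \tag{1}$$

**GenLabel.** With exact class densities and balanced classes, GenLabel gives $z$ the label $\eta(z)$. For unbalanced classes we weight the densities by the class priors, so that the label is still $\eta(z)$.

**Proposition 1.** *We have $\mathbb E[y^{\rm mix}\mid z]=T\eta(z)$. The population cross-entropy losses of mixup and GenLabel agree for every model if and only if $T\eta=\eta$ almost everywhere. Otherwise their minimizers over all measurable models differ. If they agree, $\eta$ has a continuous version with $T\eta=\eta$ on all of $\Omega$.*

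Accordingly, we call a Borel map $\eta:\Omega\to\Delta_k$ an **unbiased posterior** if $T\eta=\eta$.

**Skeletons.** The *$m$-skeleton* of $K$ is the set of points of $K$ that are not the center of an $(m+1)$-dimensional ball contained in $K$. The $0$-skeleton is the set of extreme points, and the $(d-1)$-skeleton is $\partial K$. For a polytope, the $m$-skeleton is the union of the $m$-dimensional faces.

## 2 Related works

**Label errors in mixup.** Guo et al. (2019) interpreted mixup as a local linearity constraint and introduced manifold intrusion. Liu et al. (2023) bounded the label noise of a fixed pair from below by the failure of the posterior to be affine on that pair. Bouniot et al. (2023) related this noise to the distance between the parents. These results concern individual pairs and leave open whether the errors cancel across pairs.

**The mixup-optimal classifier.** The closest work is Chidambaram et al. (2022). They derived the minimizer of the mixup loss, and Proposition 1 is essentially their formula for data with a density. They also gave failure examples and a sufficient non-collinearity condition for fitting a finite dataset. Oh and Yun (2023) showed that mixup finds the optimal linear boundary for two symmetric Gaussians, which is weaker than recovering the posterior. We know of no earlier classification of the solutions of $T\eta=\eta$.

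We borrow two devices from this literature. Ordering the parents by weight is from Carratino et al. (2020). Treating the soft label as the label of a random parent appears in Zhang et al. (2021).

**Mean value equations.** Malmheden's theorem solves the classical Dirichlet problem in a ball by averaging linear interpolations along chords (see Agranovsky et al., 2009). Iterated ball averages solve Dirichlet problems under strict convexity assumptions (Javaheri, 2007; Arroyo and Llorente, 2014). Our argument at extreme points is the standard one for such averages. It is also classical that a degenerate elliptic equation may accept data on only part of the boundary (Oleinik and Radkevich, 1973). Our contribution is to identify that part for the nonlocal operator (1).

## 3 Failure of labelings that use only the mixing weight

A constant posterior is unbiased for every labeling. In the following two settings there are no other solutions, even among merely measurable functions.

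### 3.1 Linear and logistic labels are biased on every Gaussian mixture

**Theorem 1.** *Assume (G). Let $\alpha>0$, and let $\rho$ be any labeling with $\inf_t\rho(t)/t>0$. Then every unbiased posterior is constant.*

This covers both labelings and both generative models of Sohn et al. Their Proposition 1 identifies GenLabel with logistic labeling when two narrow Gaussian classes are represented by their means. Theorem 1 shows that at any positive variance, no choice of $\sigma$ makes the two losses equal.

### 3.2 Logistic labels are biased on every convex support when $\alpha\le1$

**Theorem 2.** *Consider logistic labeling.*

*(a) Assume (B) and $\alpha\le1$. For every $\sigma>0$, every unbiased posterior is constant.*

*(b) Let $\alpha>1$ and let $p$ be uniform on $[0,1]$. For all sufficiently small $\sigma$, there is a nonconstant unbiased posterior.*

Linear labeling behaves very differently on a bounded support. To describe it, we first give $T$ a probabilistic meaning.

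## 4 The parent chain

From $z\in\Omega$, draw $(t,u)$ from $\nu_z/q(z)$. This is the conditional law of the weight and the far parent, given that the mixed point is $z$. Move to $u$ with probability $\rho(t)$ and to $v$ otherwise. Repeating this step gives a Markov chain $(Z_n)$ in $\Omega$ with transition operator $T$. We write $\mathbb P_z$ and $\mathbb E_z$ for the chain started at $z$. A posterior is unbiased exactly when $\eta(Z_n)$ is a martingale for every starting point.

Under linear labeling, the mean of one step is $tu+(1-t)v=z$, so the chain is itself a martingale. Under (B) it therefore converges to a limit $Z_\infty\in K$. The problem is to locate this limit.

The following heuristic, which the proofs do not use, explains the answer. Suppose $z$ is at distance $\varepsilon$ from each of the $j$ facets of a cube that meet in a face of codimension $j$. The conditional density of $t$ is then roughly proportional to $t^{\alpha-1}\min(1,\varepsilon/t)^j$. A long jump along the face has probability about $\mathbb E[t]$, while $\varepsilon$ decays geometrically along the chain.

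If $\alpha<j$, these probabilities are summable and the chain can stop inside the face. If $\alpha>j$, they stay bounded below. If $\alpha=j$, they are of order $1/\log(1/\varepsilon)\approx1/n$, which is just enough to keep the chain moving.

## 5 Analysis of linear labeling

**Basic setting and notations.** Assume (B) and $\rho(t)=t$. Let
$$m=\max\{0,\ d-1-\lfloor\alpha\rfloor\},$$
and let $S$ be the $m$-skeleton of $K$. A posterior is **regular** if $g(b)=\lim_{\Omega\ni z\to b}\eta(z)$ exists for every $b\in S$. The function $g$ is then continuous, and we call it the *trace* of $\eta$. Every posterior that extends continuously to $K$ is regular.

### 5.1 Unbiased posteriors are parametrized by their values on the skeleton

**Theorem 3.**

*(a) For every convex body $K$, every $\alpha>0$ and every $z\in\Omega$, we have $\mathbb P_z(Z_\infty\in S)=1$. A regular unbiased posterior with trace $g$ satisfies*
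$$\eta(z)=\mathbb E_z\,g(Z_\infty). \tag{2}$$

*(b) Suppose that $K$ is a polytope, or $K$ is strictly convex, or $\alpha<1$, or $\alpha\ge d-1$. Then for every continuous $g:S\to\Delta_k$, formula (2) defines a regular unbiased posterior with trace $g$.*

Under (b), taking the trace is thus a bijection from the regular unbiased posteriors onto the continuous maps $S\to\Delta_k$. The solutions depend on $p$, but the set $S$ does not.

**Example 1.** The 3D cube dataset of Sohn et al. has uniform features on a cube. For these features, Theorem 3 gives the following.

| Mixing parameter | Values are prescribed on | Free parameters |
|---|---|---|
| $0<\alpha<1$ | the 6 facets | infinitely many |
| $1\le\alpha<2$ | the 12 edges | infinitely many |
| $\alpha\ge2$ | the 8 vertices | $8(k-1)$ |

The common choices $\alpha=1$ and $\alpha=2$ are exactly the two critical values.

**Example 2.** On a square, assign class 1 to two opposite corners and class 2 to the other two. For each $\alpha\ge1$, exactly one unbiased posterior has these limits. Its Bayes classifier follows the XOR pattern near the corners, yet population mixup recovers the posterior exactly.

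### 5.2 The affine guess is correct only on a simplex with $\alpha\ge d-1$

**Corollary 1.** *For any convex body $K$, the following are equivalent.*

1. *Every unbiased posterior that has limits at the extreme points of $K$ is affine.*
2. *$K$ is a simplex and $\alpha\ge d-1$.*

For uniform mixing weights, the guess is therefore correct on intervals and triangles, and on no other convex body.

## 6 Discussions

### 6.1 Repeated mixup forgets everything outside the skeleton

Suppose we fit the population mixup minimizer, relabel the original features with its predictions, and repeat. After $n$ rounds the posterior is $T^n\eta(z)=\mathbb E_z\eta(Z_n)$. In the setting of Section 5, if $\eta$ is continuous on $K$, this converges to $\mathbb E_z\eta(Z_\infty)$. By Theorem 3(a), the limit depends only on the original class probabilities on $S$.

### 6.2 Scope of the classification

Some hypothesis is needed in Theorem 3(b).

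**Example 3.** Let $K$ be a circular cylinder in $\mathbb R^3$ and let $\frac32\le\alpha<2$. Then $S$ is the whole curved side, but $Z_\infty$ lies on the two rims almost surely. The trace on the rest of the side cannot be prescribed.

We do not determine the admissible traces for general partly curved bodies when $1\le\alpha<d-1$. Theorem 3 also does not classify posteriors that have no limits on $S$.

## 7 Conclusion

We studied when an ideal GenLabel leaves the mixup loss unchanged. On Gaussian mixtures this happens only if the features are uninformative. With linear labels on a polytope, it happens for exactly one regular posterior per continuous choice of class probabilities on a skeleton. The dimension of that skeleton drops by one at each integer value of $\alpha$, until only the vertices remain.

## Appendix A. Additional mathematical results

The positive constants $c,C$ may change between lines. They may depend on $p,\alpha,\rho$ and on fixed auxiliary choices, but never on $z$, $t$ or $r$. We write $\asymp$ for two-sided bounds with such constants. Note that $\omega(t)\asymp t^{\alpha-1}$. The lemmas below are proved in Section B.6, and the quoted facts (F1)–(F4) are stated in Appendix C.

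**Lemma 1.** *Let $B\subset\Omega$ have finite positive volume. Let $W:\Omega\to[1,\infty)$ and $\theta:\Omega\to(0,\infty)$ be Borel, with $\theta$ bounded away from zero on each sublevel set of $W$. Suppose that*

*(i) $Tf(z)\ge\theta(z)\int_Bf$ for all $z\in\Omega$ and all Borel $f\ge0$;*

*(ii) $TW-W\le C\theta W$.*

*Then every bounded Borel solution of $Tf=f$ is constant.*

The remaining lemmas assume (B). We rescale so that $\operatorname{diam}K\le1$. Put
$$\delta(z)=\operatorname{dist}(z,\partial K),\qquad W(z)=1+\log\frac1{\delta(z)},$$
$$M_t(z)=\{u\in K:\ z-tu\in(1-t)K\},\qquad V_t(z)=|M_t(z)|.$$
We omit $z$ when it is clear. The function $\delta$ is concave and 1-Lipschitz on $K$. Since $v=z+\frac t{1-t}(z-u)$, the sets $M_t$ are convex, contain $z$, and decrease in $t$. The set $M_{1/2}=K\cap(2z-K)$ is the classical Macbeath region. By (B),
$$\nu_z(dt,du)\asymp t^{\alpha-1}\mathbf 1_{u\in M_t}\,dt\,du. \tag{3}$$

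For linear labeling, the variance of one step is
$$\Gamma(z)=\mathbb E_z\|Z_1-z\|^2=\frac1{q(z)}\int\frac t{1-t}\|u-z\|^2\,d\nu_z .$$

**Lemma 2.** *We have $M_t=K$ for $t\le\delta/2$, and $V_t\le C\min(1,\delta/t)$ for all $t$. For every labeling,*
$$q\,(TW-W)\le C\int_0^{1/2}t^{\alpha-1}\big[\rho(t)+\min(1,t/\delta)\big]V_t\,dt. \tag{4}$$
*In particular, $TW-W\le C$.*

**Lemma 3.** *Use linear labeling, and let $h$ be an integer with $1\le h\le d$ and $d-h\le\alpha$. If $z\in\Omega$ is the center of an $h$-dimensional ball of radius $r$ in $K$, then*
$$T(\log W)(z)-\log W(z)\le Cr^{-h-2}\,\Gamma(z).$$

**Lemma 4.** *Let $K$ be a polytope. For a vertex $a$, put*
$$\mu_a=\max\{s\in[0,1]:z-sa\in(1-s)K\},\qquad w_a(t)=\min(1,\mu_a/t).$$
*Then $z+\frac12w_a(t)(a-z)\in M_t$, and*
$$V_t\asymp\sum_I\prod_{a\in I}w_a(t),$$
*where $I$ ranges over the affinely independent sets of $d+1$ vertices.*

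**Lemma 5.** *Use linear labeling, and fix $\beta\in(0,1)$ and $C_0,c_0>0$. Let $\ell$ be affine with $0\le\ell\le1$ on $K$. Let $z\in\Omega$ and $\varepsilon=\ell(z)>0$. Suppose that*

*(i) $V_t\le C_0(\varepsilon/t)^{\alpha+\beta}V_{\varepsilon/2}$ for $\varepsilon/2\le t\le1/2$;*

*(ii) some $a\in M_{\varepsilon/2}$ has $\ell(a)\ge\varepsilon+c_0$.*

*Then $\Gamma(z)\le C\big(\varepsilon^\beta-T(\ell^\beta)(z)\big)$, where $C$ depends only on $p,\alpha,\beta,C_0,c_0$.*

## Appendix B. Proof of mathematical results

### B.1 Proof of Proposition 1

The variables $t,u,v$ are independent, and $t$ has density proportional to $(t(1-t))^{\alpha-1}$. Changing variables from $v$ to $z$ contributes the factor $(1-t)^{-d}$. Thus $q$ is proportional to the density of $z$, and $\nu_z/q(z)$ is the conditional law of $(t,u)$. This gives the first claim. Also, $z\in\Omega$ almost surely and $q>0$ on $\Omega$.

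Cross-entropy is linear in the label, so the two losses of a model $F$ are
$$-\mathbb E\langle T\eta(z),\log F(z)\rangle\quad\text{and}\quad-\mathbb E\langle\eta(z),\log F(z)\rangle .$$
Their minimizers are $T\eta$ and $\eta$, uniquely up to null sets. This proves the next two claims.

Finally, let $f$ be bounded and fix $t$. The $u$-integrals of $f(u)p(u)p(v)$ and $p(u)f(v)p(v)$ are rescaled convolutions of an integrable function with a bounded one. They are continuous in $z$, bounded by $\|f\|_\infty\|p\|_\infty$, and unaffected by changing $f$ on a null set. By dominated convergence, $q$ and $Tf$ are continuous on $\Omega$. Hence $T\eta$ is the required version of $\eta$. ∎

### B.2 Proof of Theorem 1

In this proof, let $W=1+\log(\|p\|_\infty/p)$. Then $W\ge1$ and $W(x)\asymp1+\|x\|^2$. The gradient of $W$ is a convex combination of finitely many affine maps, so $\|\nabla W(x)\|\le C(1+\|x\|)$. We apply Lemma 1 with $B$ the unit ball and
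$$\theta=c\,p\,W^{-\alpha-1}/q .$$
This function is positive and continuous, and the sublevel sets of $W$ are compact.

**Step 1: condition (i).** Let $u\in B$ and $t\le1/(2W(z))$. Then $\|v-z\|\le2t(1+\|z\|)\le C/(1+\|z\|)$, so the gradient bound gives $p(v)\ge c\,p(z)$. Keeping only the jumps to $u$ in (1) and using $\rho(t)\ge ct$, we get
$$Tf(z)\ge\frac{c\,p(z)}{q(z)}\int_0^{1/(2W(z))}t^\alpha\,dt\int_Bf .$$
This is (i).

**Step 2: condition (ii).** Since $\max(\|u\|,\|v\|)\ge\|z\|$, we have $W(u)+W(v)\ge cW(z)$. Together with $ct\le\rho\le\frac12$, this gives
$$(1-\rho)W(u)+\rho W(v)\ge\tfrac14W(u)+\tfrac\rho2\big(W(u)+W(v)\big)\ge\tfrac14W(u)+ctW(z).$$
By Jensen's inequality and $p\propto e^{-W}$,
$$e^{TW(z)}\le\frac1{q(z)}\int e^{\rho W(u)+(1-\rho)W(v)}\,d\nu_z\le\frac C{q(z)}\iint t^{\alpha-1}e^{-W(u)/4-ctW(z)}\,du\,dt\le\frac{C\,W(z)^{-\alpha}}{q(z)} .$$
Therefore $TW-W\le e^{TW-W}\le CpW^{-\alpha}/q\le C\theta W$. ∎

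### B.3 Proof of Theorem 2

**(a)** Take $W$ as in Appendix A. Since $\alpha\le1$, Lemma 2 gives $V_t\le C\min(1,\delta/t)^\alpha$. By (3), $q\le C\delta^\alpha W$.

Logistic labeling satisfies $\rho\ge1/(1+e^{1/\sigma^2})$, and $M_t=K$ for $t\le\delta/2$. So for $f\ge0$,
$$Tf\ge\frac{c\,\delta^\alpha}q\int_\Omega f\ge\frac cW\int_\Omega f .$$
As $TW-W\le C$, Lemma 1 applies with $B=\Omega$ and $\theta=c/W$.

**(b)** Fix $0<\beta<\min(1,\alpha-1)$ and put $\varphi(x)=x^\beta$. For $z\le\frac12$, substitute $s=tu/z$. Then $u/z=s/t$ and $v/z=(1-s)/(1-t)$, and the measure $\nu_z/z$ becomes
$$t^{-1}\omega(t)\,\mathbf 1_{0\le s\le\min(1,t/z)}\,ds\,dt .$$
Let $\pi$ be the probability measure proportional to $t^{-1}\omega(t)\,dt$. By monotone convergence,
$$\lim_{z\to0}\frac{T\varphi(z)}{\varphi(z)}=\frac{\int[\rho t^{-\beta}+(1-\rho)(1-t)^{-\beta}]\,d\pi}{1+\beta}\le\frac{2^\beta+\int\rho t^{-\beta}\,d\pi}{1+\beta}.$$
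The function $t^{-\beta}$ is $\pi$-integrable, so the last integral tends to zero as $\sigma\to0$. Moreover $2^\beta<1+\beta$. For small $\sigma$ there are thus $\kappa<1$ and $\varepsilon_0>0$ with $T\varphi\le\kappa\varphi$ on $(0,\varepsilon_0]$.

Let $\tau$ be the exit time from this interval. Then $\kappa^{-(n\wedge\tau)}\varphi(Z_{n\wedge\tau})$ is a nonnegative supermartingale. It follows that $\mathbb P_z(\tau<\infty)\le(z/\varepsilon_0)^\beta$, and that $Z_n\to0$ almost surely on $\{\tau=\infty\}$.

The function $f(z)=\mathbb P_z(Z_n\to0)$ therefore satisfies $Tf=f$ and tends to $1$ as $z\to0$. By symmetry, it tends to $0$ as $z\to1$. Take $\eta=(f,1-f,0,\dots,0)$. ∎

### B.4 Proof of Theorem 3

**Step 1: the limit lies in $S$.** Martingale increments are orthogonal, so
$$\mathbb E_z\sum_n\Gamma(Z_n)=\mathbb E_z\|Z_\infty-z\|^2\le1. \tag{5}$$

Put $h=m+1$, so that $1\le h\le d$ and $d-h\le\alpha$. Let $B^h$ be the closed unit ball of $\mathbb R^h$, and let
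$$\mathcal A=\{(b,A)\in K\times\mathbb R^{d\times h}:\ b+AB^h\subset K\}.$$
This set is compact and convex. By (F2), there is a Borel map $b\mapsto A(b)$ that maximizes the smallest singular value of $A$ subject to $(b,A)\in\mathcal A$. The maximum is positive exactly when $b\notin S$.

Let $A_n=\mathbb E_z[A(Z_\infty)\mid Z_0,\dots,Z_n]$. Since $Z_n$ is the same conditional expectation of $Z_\infty$, convexity gives $(Z_n,A_n)\in\mathcal A$. By martingale convergence, $A_n\to A(Z_\infty)$ almost surely.

Consider the event $\{Z_\infty\notin S\}$. On it there is a random $r>0$ such that, for all large $n$, the point $Z_n$ is the center of an $h$-dimensional ball of radius $r$ in $K$. By Lemma 3 and (5),
$$\sum_n\big(T(\log W)-\log W\big)^+(Z_n)<\infty .$$
By (F1), $\log W(Z_n)$ converges to a finite limit, so $\inf_n\delta(Z_n)>0$.

On the other hand, $q\le C$, and each $M_t(z)$ contains the ball of radius $\delta(z)$ about $z$. Hence $\Gamma\ge c\delta^{d+2}$, and $\sum_n\Gamma(Z_n)=\infty$ on this event. By (5), the event has probability zero.

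If $\eta$ is regular and unbiased, then $\eta(Z_n)$ is a bounded martingale converging to $g(Z_\infty)$. This proves (a).

**Step 2: extreme points.** For any continuous $g:S\to\Delta_k$, formula (2) defines an unbiased posterior by the Markov property. To prove (b), it suffices to show for each $b\in S$ that
$$\mathbb E_z\|Z_\infty-b\|^2\to0\quad\text{as }z\to b. \tag{6}$$

If $b$ is extreme, every subsequential weak limit of the laws of $Z_\infty$ is a probability measure on $K$ with mean $b$. It must be the point mass at $b$. So (6) holds at every extreme point, for every $K$ and $\alpha$. This settles the cases where $K$ is strictly convex or $\alpha\ge d-1$.

**Step 3: reduction to a barrier.** Suppose there is a continuous concave $\psi:K\to[0,1]$ with $\psi(b)=0$ such that, for some $\beta\in(0,1)$ and $\varepsilon_0>0$,
$$\Gamma\le C\big(\psi^\beta-T(\psi^\beta)\big)\quad\text{on }\Omega\cap\{\psi\le\varepsilon_0\}. \tag{7}$$
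By concavity, $\psi(Z_n)^\beta$ is a supermartingale. Let $\tau$ be the first $n$ with $\psi(Z_n)>\varepsilon_0$. Then
$$\mathbb P_z(\tau<\infty)\le\frac{\psi(z)^\beta}{\varepsilon_0^\beta},\qquad \mathbb E_z\|Z_\tau-z\|^2=\mathbb E_z\sum_{n<\tau}\Gamma(Z_n)\le C\psi(z)^\beta .$$
Since $\operatorname{diam}K\le1$, these give $\mathbb E_z\|Z_\infty-z\|^2\le C\psi(z)^\beta$, which implies (6).

**Step 4: the barrier for $\alpha<1$.** Take $\psi=\delta$, $\beta=1-\alpha$ and $\varepsilon_0=r_0/2$, where $r_0$ is the inradius of $K$. Let $\varepsilon=\delta(z)\le\varepsilon_0$. Let $\ell$ be the distance to a supporting hyperplane at a boundary point nearest to $z$. On $K$, the function $\ell$ is affine and $\delta\le\ell\le1$. Also $\ell(z)=\varepsilon$.

By Lemma 2, $M_{\varepsilon/2}=K$ and $V_t\le C\varepsilon/t$. This is condition (i) of Lemma 5. Condition (ii) holds with $a$ the center of a largest inscribed ball and $c_0=r_0/2$. Since $T(\delta^\beta)\le T(\ell^\beta)$, Lemma 5 gives (7).

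**Step 5: the barrier for a polytope.** By Step 2 we may assume $\alpha<d-1$. Let $F$ be an $m$-dimensional face containing $b$. Its codimension is $j=\lfloor\alpha\rfloor+1$. Put $\beta=(j-\alpha)/2$.

Let $\psi=\ell$ be affine, with $0\le\ell\le1$ on $K$ and $K\cap\{\ell=0\}=F$. Let $N$ be the number of vertices of $K$, and let $\kappa>0$ be the least value of $\ell$ at a vertex outside $F$. Take $\varepsilon_0=\kappa/2$, and suppose $\varepsilon=\ell(z)\le\varepsilon_0$. We check the two conditions of Lemma 5.

For a vertex $a\notin F$, we have $\mu_a\le\varepsilon/\kappa$. Hence $2\mu_a/\varepsilon\le(2/\kappa)\,w_a(\varepsilon/2)$, and so
$$w_a(t)\le\frac{\mu_a}t\le\frac2\kappa\cdot\frac\varepsilon{2t}\,w_a(\varepsilon/2).$$
An affinely independent set of $d+1$ vertices has at most $m+1$ members in $F$, and so at least $j$ outside $F$. Use the last bound for $j$ of these, and the monotonicity of $w_a$ for the other members. For $t\ge\varepsilon/2$, Lemma 4 gives
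$$V_t\le C\Big(\frac\varepsilon{2t}\Big)^jV_{\varepsilon/2}.$$
Since $j\ge\alpha+\beta$, condition (i) follows.

Next, write $z$ as a convex combination of vertices. Since $\ell\le1$, the vertices outside $F$ carry total weight at least $\varepsilon$. One of them, say $a$, therefore has $\mu_a\ge\varepsilon/N$, so that $w_a(\varepsilon/2)\ge2/N$. The corresponding point of $M_{\varepsilon/2}$ in Lemma 4 has $\ell$-value at least $\varepsilon+\kappa/(2N)$. This is condition (ii), and (7) follows. ∎

### B.5 Proofs of Corollary 1 and Example 3

**Corollary 1.** Suppose $K$ is a simplex and $\alpha\ge d-1$. Then $S$ is the vertex set, so every trace $g$ extends to an affine map. Since $\mathbb E_zZ_\infty=z$, formula (2) equals that map.

Suppose $K$ is a simplex and $\alpha<d-1$. Then $S$ contains the edges. Theorem 3(b), applied to a trace that is not affine on some edge, gives a non-affine solution.

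Suppose $K$ is not a simplex. Then it has $d+2$ distinct extreme points, and these satisfy a nontrivial affine relation. Choose a continuous $g:K\to\Delta_k$ whose values at these points violate the relation. The posterior $\mathbb E_zg(Z_\infty)$ is unbiased. By Step 2 above, it tends to $g$ at every extreme point, so it is not affine. ∎

**Example 3.** The set $M_t(z)$ is the product of the corresponding sets for the disc and the interval. Suppose $z$ is at distance at least $r$ from both flat ends and at distance $s$ from the curved side. The disc factor lies in a cap of height $s/t$, so its area is at most $C(s/t)^{3/2}$. For $t=\frac12$ it is a lens of area at least $cs^{3/2}$. The interval factor has length between $2r$ and $1$. Hence
$$V_t\le Cr^{-1}t^{-3/2}V_{1/2}\le Cr^{-1}t^{-\alpha}V_{1/2}.$$
This is inequality (8) below with $h=1$. The proof of Lemma 3 uses $d-h\le\alpha$ only to obtain (8), so its conclusion holds at such points. Step 1 of Section B.4 now excludes limits on the curved side away from the rims. ∎

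### B.6 Proofs of the lemmas

**Proof of Lemma 1.** Concavity of the logarithm gives
$$T(\log W)-\log W\le(TW-W)/W\le C\theta .$$
On the event $\sum_n\theta(Z_n)<\infty$, (F1) shows that $W(Z_n)$ is bounded. Then $\theta(Z_n)$ is bounded away from zero, a contradiction. Hence $\sum_n\theta(Z_n)=\infty$ almost surely.

Let $f$ be bounded with $Tf=f$, and let $\bar f$ be its average over $B$. The martingale $f(Z_n)$ converges, and the conditional variances of its increments have an almost surely finite sum. By (i) and Jensen's inequality, the $n$-th of these variances is at least
$$\theta(Z_n)\,|B|\,\big(\bar f-f(Z_n)\big)^2 .$$
So the limit of $f(Z_n)$ is $\bar f$. Taking expectations gives $f(z)=\bar f$ for every $z$. ∎

**Proof of Lemma 2.** For $u\in K$ we have $\|v-z\|\le2t$, so $M_t=K$ when $t\le\delta/2$. Let $\ell$ be the distance to a supporting hyperplane at a boundary point nearest to $z$. For $u\in M_t$,
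$$\delta=\ell(z)=t\ell(u)+(1-t)\ell(v)\ge t\ell(u).$$
Thus $M_t$ lies in a slab of width $\delta/t$, which gives the bound on $V_t$.

Now let $G\ge0$ be concave on $M_t$ with $G(z)=1$. For $0<s<1$, we have $G\ge s$ on $sz+(1-s)M_t$. Hence
$$|\{G<s\}|\le\big(1-(1-s)^d\big)V_t\le s\,d\,V_t .$$
Setting $s=e^{-x}$ and integrating over $x>0$ gives $\int_{M_t}\log^+(1/G)\le d\,V_t$.

Apply this to $G=\delta(u)/\delta(z)$ and to $G=\delta(v)/\delta(z)$, both regarded as functions of $u$. It shows that $(W(u)-W(z))^+$ and $(W(v)-W(z))^+$ each have integral at most $d\,V_t$ over $M_t$. For $t\le\delta/4$ we also have the pointwise bound
$$W(v)-W(z)\le-\log(1-2t/\delta)\le4t/\delta .$$
These estimates and (3) give (4). By (3) again, the right side of (4) is at most $Cq$. ∎

**Proof of Lemma 3.** Translate so that $z=0$. Put $M=M_{1/2}=K\cap(-K)$. This set contains the given ball $D$. If $u\in M_t$, then $tu\in K$ and $-tu\in(1-t)K\subset K$. Hence $M_t\subset t^{-1}M$.

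Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the span of $D$. We measure its images by $(d-h)$-dimensional volume, taken to be $1$ if $h=d$. The fibers of $M_t$ have diameter at most $1$, so
$$V_t\le C|\Pi M_t|\le Ct^{-(d-h)}|\Pi M|.$$
Since $M\supset\frac12M+\frac12D$, we also have $V_{1/2}\ge cr^h|\Pi M|$. As $d-h\le\alpha$,
$$V_t\le Cr^{-h}t^{-\alpha}V_{1/2}. \tag{8}$$

For linear labeling, $\rho(t)\le\min(1,t/\delta)$. So (4) and (8) give
$$q\,(TW-W)\le Cr^{-h}V_{1/2}\int_0^1\min(1,t/\delta)\,\frac{dt}t=Cr^{-h}V_{1/2}\,W .$$

Finally, choose $e\in D$ with $\|e\|=r$. The set $\frac12e+\frac12M$ lies in $M$, has centroid $e/2$, and has volume $2^{-d}V_{1/2}$. Using (3), $M\subset M_t$ and Jensen's inequality,
$$q\,\Gamma\ge c\int_M\|u\|^2\,du\ge cr^2V_{1/2}.$$
Combine the last two displays with $T(\log W)-\log W\le(TW-W)/W$. ∎

**Proof of Lemma 4.** Write $\hat x=(x,1)\in\mathbb R^{d+1}$, and let $\mathcal C$ be the cone generated by $\{\hat x:x\in K\}$. A point $u\in K$ lies in $M_t$ exactly when $\hat z-t\hat u\in\mathcal C$. For $s\ge0$, we have $\hat z-s\hat a\in\mathcal C$ exactly when $s\le\mu_a$.

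Abbreviate $w_a=w_a(t)$ and put $u_a=z+\frac12w_a(a-z)\in K$. Since $tw_a\le\mu_a$ and $t\le\frac12$,
$$\hat z-t\hat u_a=\tfrac12(\hat z-tw_a\hat a)+\big(\tfrac12-t+\tfrac12tw_a\big)\hat z\in\mathcal C .$$
Thus $u_a\in M_t$.

We now compare the pyramid and the zonotope
$$P=\{s\hat u:\ 0\le s\le1,\ u\in M_t\},\qquad Q=\sum_a[0,w_a]\,\hat a .$$
Write $u\in M_t$ as a convex combination $\sum_a\gamma_aa$ of vertices. Then $\hat z-t\gamma_a\hat a\in\mathcal C$ for each $a$, so $\gamma_a\le w_a$. Hence $P\subset Q$.

Conversely,
$$\tfrac12w_a\hat a=\hat u_a-(1-\tfrac12w_a)\hat z\in P-P .$$
The set $P-P$ is convex and contains $0$, so $Q\subset2N(P-P)$, where $N$ is the number of vertices. By (F3), $|Q|\asymp|P|=V_t/(d+1)$. Formula (F4) completes the proof. ∎

**Proof of Lemma 5.** Let $\phi(s)=1+\beta(s-1)-s^\beta$. For all $s\ge0$,
$$\phi(s)\ge c\,\frac{(s-1)^2}{1+s}.$$
Indeed, $\phi(s)(1+s)/(s-1)^2$ is positive and continuous for $s\ne1$, and has positive limits at $1$ and at infinity. Consequently, for $0\le x\le1$,
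$$R(x):=\varepsilon^\beta\phi(x/\varepsilon)\ge c\,\varepsilon^{\beta-1}(x-\varepsilon)^2 .$$
Because $t\ell(u)+(1-t)\ell(v)=\varepsilon$, we have
$$\varepsilon^\beta-t\ell(u)^\beta-(1-t)\ell(v)^\beta=tR(\ell(u))+(1-t)R(\ell(v))\ge tR(\ell(u))\ge0 .$$

For $t\le\varepsilon/2$, the set $(1-\frac{c_0}2)a+\frac{c_0}2M_t$ lies in $M_t$ and has volume $(c_0/2)^dV_t$. On this set, $\ell\ge\varepsilon+c_0/2$. Therefore, by (3),
$$q\,\big(\varepsilon^\beta-T(\ell^\beta)\big)\ge c\,\varepsilon^{\beta-1}J,\qquad J:=\int_0^{\varepsilon/2}t^\alpha V_t\,dt .$$

Monotonicity of $V_t$ gives $J\ge c\,\varepsilon^{\alpha+1}V_{\varepsilon/2}$. Using condition (i) and $\beta<1$,
$$q\,\Gamma\le C\int_0^{1/2}t^\alpha V_t\,dt\le CJ+C\varepsilon^{\alpha+\beta}V_{\varepsilon/2}\int_0^1t^{-\beta}\,dt\le C\varepsilon^{\beta-1}J .$$
The last two displays prove the lemma. ∎

## Appendix C. Mathematical results from the literature

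**(F1)** (Robbins and Siegmund, 1971.) Let $X_n,\xi_n\ge0$ be adapted to a filtration $(\mathcal F_n)$, with $\mathbb E[X_{n+1}\mid\mathcal F_n]\le X_n+\xi_n$. Then $X_n$ converges to a finite limit almost surely on the event $\{\sum_n\xi_n<\infty\}$.

**(F2)** (Measurable maximum theorem; Aliprantis and Border, 2006, Chapter 18.) Let $\mathcal A\subset K\times\mathbb R^n$ be compact, with a nonempty section over each $b\in K$, and let $F$ be continuous on $\mathcal A$. Then a maximizer of $F$ over the section at $b$ can be chosen as a Borel function of $b$.

**(F3)** (Rogers and Shephard, 1957.) Every convex body $P\subset\mathbb R^n$ satisfies $|P-P|\le\binom{2n}n|P|$.

**(F4)** (Shephard, 1974.) For $x_1,\dots,x_N\in\mathbb R^n$, the volume of $\sum_i[0,1]x_i$ is the sum of $|\det(x_i)_{i\in I}|$ over all $n$-element subsets $I$ of $\{1,\dots,N\}$.
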